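\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Importance Sampling for Minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatching and importance sampling are two standard ways to shorten the training of a
supervised learning model. Csiba and Richt\'arik combined them through bucket sampling, and later
work added acceleration. However, the known accelerated guarantees give up either part of the gain
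from importance sampling or part of the gain from minibatching. In this paper we show that both
gains can be kept in full. We pair a balanced bucket sampling with a new accelerated variant of
SAGA, and prove that with minibatches of size $\tau$ it needs
$O\big((\frac n\tau+\frac1\tau\sum_i\sqrt{\kappa_i}+\sqrt\kappa)\log\frac1\epsilon\big)$
iterations, where $\kappa_i$ and $\kappa$ are the condition numbers of example $i$ and of the
whole dataset. Up to a constant this is never worse than the earlier guarantees, and on some
datasets it beats all of them by a power of $n$. We then refine the method and prove a matching
lower bound for all randomized first-order methods. This determines the minibatch complexity of
smooth strongly convex finite sums up to an absolute constant, for every $\tau$, every
$\kappa_1,\dots,\kappa_n$ and every $\kappa\ge1$.
\end{abstract}

\section{Introduction}

Training a predictor by empirical risk minimization (ERM) means minimizing a sum of $n$ losses,
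one per example, plus a regularizer. When $n$ is large, a method can afford to read only a few
examples in each iteration. A machine with $\tau$ processors can read $\tau$ of them at once. The
training time is then governed by the number of parallel rounds, and one has to decide which
examples to read in each round and how to use them.

The answer depends on the condition number $\kappa_i$ of each example and on the condition number
$\kappa$ of the dataset. We define these in Section~\ref{sec:problem}. In this section we omit
logarithmic factors.

\subsection{Strategies for reducing the number of rounds}

Variance-reduced methods such as SVRG \cite{SVRG} and SAGA \cite{SAGA}, with one uniformly chosen
example per iteration, need $n+n\max_i\kappa_i$ iterations. There are three well-known ways to do
better.

The first, {\em importance sampling}, visits badly conditioned examples more often. It replaces
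$n\max_i\kappa_i$ by $\sum_i\kappa_i$.

The second, {\em minibatching}, reads $\tau$ examples per iteration. Ideally it divides the number
of iterations by $\tau$, until the rate of the corresponding full-gradient method is reached.

The third, {\em acceleration}, replaces condition numbers by their square roots. With full
gradients it gives $\sqrt\kappa$ iterations \cite{Nesterov}.

\subsection{Combining strategies}

Csiba and Richt\'arik \cite{CR} combined the first two strategies. Their main theorem is an
expected separable overapproximation (ESO) for {\em bucket samplings}, from which they derive a
complexity bound for the method dfSDCA \cite{dfSDCA}. They optimize this bound over the sampling
only approximately. Qian, Qu and Richt\'arik \cite{QQR} later obtained the explicit rate
$\frac n\tau+\frac1\tau\sum_i\kappa_i+\kappa$ for loopless SVRG.

The first and third strategies together give $n+\sum_i\sqrt{\kappa_i}$. This was shown by Jin,
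Sidford and Tian \cite{JST} and by Wang and Zhang \cite{WZ}, following an analogous result for
coordinate descent \cite{NUACDM}. Wang and Zhang also give a lower bound that matches up to a
logarithmic factor. These methods are serial.

Two lines of work use all three strategies. Katyusha \cite{Katyusha} and L-Katyusha \cite{QQR}
enjoy linear speedup in $\tau$, but they depend on $(n\sum_i\kappa_i)^{1/2}$, which can be much
larger than $\sum_i\sqrt{\kappa_i}$. The accelerated coordinate descent method (ACD) of Hanzely
and Richt\'arik \cite{HR} has the better dependence when $\tau=1$, but its guarantee loses linear
speedup on correlated data. We know of no earlier method with both properties; see
Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Method & Rounds & On the data of Section~\ref{sec:example}\\ \hline
dfSDCA, any sampling \cite{CR,dfSDCA} & $C$ in \eqref{eq:CA} & $\Omega(n)$\\ \hline
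L-SVRG \cite{QQR} & $\frac n\tau+\frac1\tau\sum_i\kappa_i+\kappa$ & $\Omega(n)$\\ \hline
Serial accelerated \cite{JST,WZ} & $n+\sum_i\sqrt{\kappa_i}$ & $\Omega(n)$\\ \hline
ACD, any sampling \cite{HR} & $A$ in \eqref{eq:CA} & $\Omega(n^{3/4})$\\ \hline
(L-)Katyusha \cite{Katyusha,QQR} &
$\frac n\tau+\frac1\tau\sqrt{n\sum_i\kappa_i}+\sqrt\kappa$ & $\Omega(n^{2/3})$\\ \hline
Theorem~\ref{thm:main} &
$\frac n\tau+\frac1\tau\sum_i\sqrt{\kappa_i}+\sqrt\kappa$ & $O(n^{1/2})$\\ \hline
\end{tabular}
\caption{Guarantees with $\tau$ processors, without constants and logarithms.}
\label{tab:rates}
\end{table}

\section{Contributions}

Our main result (Theorem~\ref{thm:main}) improves the complexity of importance minibatch sampling
established in \cite{CR}. The problem, the assumptions and the family of samplings are the same,
and each iteration still reads exactly $\tau$ examples. If $C$ is the leading factor in the bound
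of \cite{CR}, then ours is at most $12\sqrt{nC/\tau}$, and $C\ge n/\tau$ always. This comparison
holds for {\em every} sampling and {\em every} valid ESO (Proposition~\ref{prop:compare}). Our
rate cannot be reached by sharpening the ESO alone, so we also replace dfSDCA.

The new method is SAGA with Nesterov's momentum and one change: the correction from a sampled
example gets weight $2/p_i-1$ instead of the unbiased weight $1/p_i$. The resulting direction is a
stochastic gradient of a convex majorant of the risk. Each update of the gradient table tightens
this majorant at the current point, and the gain pays for the noise. Since this happens for each
example separately, each example can be revisited at its own frequency. Katyusha, in contrast,
refreshes all stored gradients together.

We then show that the result is optimal. A refinement for well-conditioned examples
(Theorem~\ref{thm:refined}) and a lower bound (Theorem~\ref{thm:lower}) agree up to an absolute
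constant, with no logarithmic gap.

Several ingredients are borrowed. The momentum scheme is that of \cite{AT}. Driggs, Ehrhardt and
Sch\"onlieb \cite{DES} ran it with the unbiased SAGA estimator and used a Bregman divergence to
absorb the variance, as we do; their rate is not optimal in $n$. SSNM \cite{SSNM} accelerates
serial SAGA by other means, using a table of points and two samples per iteration. Reweighted SAGA
corrections were studied without acceleration in \cite{MG}, and extrapolated gradient tables
appear in \cite{RPDG,RGEM}. Further sources are named where they are used.

\section{The Problem}\label{sec:problem}

As in \cite{CR}, the examples are the nonzero columns of $\bX\in\R^{d\times n}$, the losses
$\phi_i$ are convex and $1/\gamma$-smooth, and $\lambda>0$. We solve
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big[P(w):=F(w)+\frac\lambda2\|w\|^2\Big],\qquad F:=\sum_{i=1}^nf_i,
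\end{equation}
with $f_i(w)=\frac1n\phi_i(\bX_{:i}^\top w)$. Our theorems use only the following property, and so
apply to general finite sums.

\begin{assumption}\label{ass}
Each $f_i$ is convex and $\lambda\kappa_i$-smooth, and $F$ is $\lambda\kappa$-smooth, where
$\kappa_i>0$ and $\max_i\kappa_i\le\kappa\le\sum_i\kappa_i$.
\end{assumption}

The last two inequalities can always be arranged by decreasing the constants. For ERM the
assumption holds with
\begin{equation}\label{eq:kappa}
\kappa_i=\frac{\|\bX_{:i}\|^2}{n\lambda\gamma},\qquad
\kappa=\frac{\lambda_{\max}(\bX^\top\bX)}{n\lambda\gamma}.
\end{equation}
Let $w^*$ be the minimizer and $P^*:=P(w^*)$. We measure the error of the starting point $w^{(0)}$
by
\[G:=\ip{\nabla P(w^{(0)})}{w^{(0)}-w^*}.\]
Smoothness and strong convexity give $P(w^{(0)})-P^*\le G\le2\sqrt{1+\kappa}\,(P(w^{(0)})-P^*)$.

\section{The Algorithm}

A {\em bucket sampling} $\hat S$ \cite{CR} is specified by a partition of $[n]$ into nonempty
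buckets $B_1,\dots,B_\tau$, and by numbers $p_i>0$ that sum to one over each bucket. One example
is drawn from each bucket, independently, with these probabilities. Thus $|\hat S|=\tau$ and
$\Prob(i\in\hat S)=p_i$.

\begin{algorithm}[ht]
\caption{Accelerated SAGA with over-correction}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} bucket sampling $\hat S$, stepsize $\theta\in(0,1)$
\STATE \textbf{Initialization:} $z^{(0)}=w^{(0)}$ and $\alpha_i=\nabla f_i(w^{(0)})$ for $i\in[n]$
\FOR{$t\ge1$}
\STATE $x^{(t)}=(1-\theta)w^{(t-1)}+\theta z^{(t-1)}$
\STATE Draw an independent copy $S_t$ of $\hat S$, and let
$\Delta_i=\nabla f_i(x^{(t)})-\alpha_i$ for $i\in S_t$
\STATE $g=\sum_{i=1}^n\alpha_i+\sum_{i\in S_t}(2/p_i-1)\Delta_i$
\STATE $z^{(t)}=(1-\theta)z^{(t-1)}-(\theta/\lambda)g$
\STATE $w^{(t)}=(1-\theta)w^{(t-1)}+\theta z^{(t)}$
\STATE $\alpha_i\leftarrow\alpha_i+\Delta_i$ for $i\in S_t$
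\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization of Algorithm~\ref{alg} is one pass over the data. After that we keep
$\sum_i\alpha_i$ up to date, so an iteration costs $\tau$ gradient evaluations and $O(\tau)$
vector operations. For ERM, $\alpha_i$ is a multiple of $\bX_{:i}$ and the table consists of $n$
scalars, as in dfSDCA. When $\tau=n$ we have $g=\nabla F(x^{(t)})$, and the method is accelerated
gradient descent.

\subsection{Complexity of the method}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold and let $\hat S$ be any bucket sampling. If
\begin{equation}\label{eq:theta}
\frac1\theta\ \ge\ \max\Big\{1+2\sqrt\kappa,\ \max_i\frac{2+4\sqrt{\kappa_i}}{p_i}\Big\},
\end{equation}
then Algorithm~\ref{alg} satisfies $\E[P(w^{(t)})-P^*]\le(1-\theta)^tG$ for all $t\ge0$.
\end{theorem}

The proof is in Section~\ref{sec:upper}. Correlations between the examples enter \eqref{eq:theta}
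only through $\kappa$, and that term does not depend on the sampling.

\section{Bucket Sampling}

\subsection{Bounds based on an ESO}

Consider ERM and any sampling $\hat S$ with marginals $p_i>0$. Numbers $v_i$ are called ESO
parameters if
\begin{equation}\label{eq:ESO}
\E\Big\|\sum_{i\in\hat S}h_i\bX_{:i}\Big\|^2\le\sum_{i=1}^np_iv_ih_i^2
\qquad\text{for all }h\in\R^n.
\end{equation}
Theorem~3 of \cite{CR} states that a bucket sampling admits
$v_i=\sum_j(1+(1-1/\omega_j')\delta_j)\bX_{ji}^2$. Here $\delta_j$ is the sum of $p_i$ over the
examples having feature $j$, and $\omega_j'$ is the number of buckets containing such an example.
Put
\begin{equation}\label{eq:CA}
C:=\max_i\frac1{p_i}\Big(1+\frac{v_i}{n\lambda\gamma}\Big),\qquad
A:=\max_i\frac1{p_i}\Big(1+\frac{v_i}{n\lambda\gamma}\Big)^{1/2}.
\end{equation}
Then $C$ is the leading factor in the complexity of dfSDCA \cite[Theorem~1]{CR}. Up to a constant,
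$A$ is the leading factor for ACD applied to the dual of ridge regression, with the usual strong
convexity constant $\gamma/n$ \cite[Theorem~4.2]{HR}. Both are awkward to minimize, because $v$
depends on $p$.

\subsection{Balanced buckets}

Making \eqref{eq:theta} small is a load balancing problem, for which Graham's greedy rule
\cite{Graham} suffices. Given weights $\sigma_i>0$ and $\tau\in[n]$, place the examples one at a
time into a bucket of currently smallest total weight. Then set
\[p_i=\frac{\sigma_i}{\sum_{k\in B_l}\sigma_k}\qquad(i\in B_l).\]
We call this the {\em balanced bucket sampling} with weights $\sigma$. It is built in
$O(n\log(2\tau))$ time, and no bucket is empty. Just before a bucket receives its last example,
its weight is at most $\frac1\tau\sum_k\sigma_k$. Hence
\begin{equation}\label{eq:balance}
\frac{\sigma_i}{p_i}\le\frac1\tau\sum_{k=1}^n\sigma_k+\max_k\sigma_k\qquad\text{for all }i.
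\end{equation}

\section{Importance Minibatch Sampling}

\subsection{Approach 1: square-root weights}

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\tau\in[n]$, and put
\[\boxed{K:=\frac n\tau+\frac1\tau\sum_{i=1}^n\sqrt{\kappa_i}+\sqrt\kappa}\]
Run Algorithm~\ref{alg} with $\theta=1/(4K)$ and the balanced bucket sampling with weights
$\sigma_i=1+2\sqrt{\kappa_i}$. Then, for every $\epsilon\in(0,1)$,
\[t\ge4K\log(1/\epsilon)\qquad\Rightarrow\qquad\E[P(w^{(t)})-P^*]\le\epsilon G.\]
\end{theorem}

\begin{proof}
By \eqref{eq:balance}, $\kappa_i\le\kappa$ and $\tau\le n$,
\[\frac{2+4\sqrt{\kappa_i}}{p_i}\le\frac{2n}\tau+\frac4\tau\sum_k\sqrt{\kappa_k}+2+4\sqrt\kappa
\le4K.\]
Also $1+2\sqrt\kappa\le4K$, so Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Approach 2: rare visits to easy examples}

The term $n/\tau$ in $K$ matters only when most $\kappa_i$ are small. In that case it need not be
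multiplied by the whole of $\log(1/\epsilon)$. For $\tau=1$ and equal $\kappa_i$ this was
discovered by Hannah et al.\ \cite{Hannah}, who ran SVRG with long epochs. We apply their idea to
each example separately, with the random choice of snapshot from \cite{SVRG}.

Assume $\kappa\ge1$ and define
\[s(a):=\frac1{\log(1+a^{-1/2})},\qquad s_i:=s(\kappa_i),\qquad
\boxed{K_*:=\frac1\tau\sum_{i=1}^ns_i+\sqrt\kappa}\]
Since $y/(1+y)\le\log(1+y)\le y$, we have $\sqrt a\le s(a)\le1+\sqrt a$. In particular $K_*\le K$.

The {\em refined method} is Algorithm~\ref{alg} with $\theta=1/(64K_*)$ and the balanced bucket
sampling with weights $s_i$. We make two changes for each example with $\kappa_i<1$.
\begin{itemize}
\item[1)] Its weight in $g$ is $1/p_i$, and $\alpha_i$ is not updated when $i$ is sampled.
\item[2)] The iterations are divided into consecutive epochs of length
$T_i:=\lceil2K_*/s_i\rceil$. At the end of each epoch we draw an iteration $t'$ of that epoch
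uniformly at random, and set $\alpha_i=\nabla f_i(x^{(t')})$.
\end{itemize}

A {\em query} $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. A {\em round} consists of at most
$\tau$ simultaneous queries.

\begin{theorem}\label{thm:refined}
Let Assumption~\ref{ass} hold with $\kappa\ge1$. The first $T$ iterations of the refined method,
including initialization, take at most $\lceil n/\tau\rceil+3T$ rounds, and
\[\E[P(w^{(T)})-P^*]\le2e^{-T/(64K_*)}G.\]
\end{theorem}

\subsection{Optimality}

Fix $n,\tau,\lambda,\kappa_1,\dots,\kappa_n,\kappa$, and let $w^{(0)}=0$. Let $R(\epsilon)$ be the
least $T$ with the following property: in every dimension, some randomized method that uses at
most $T$ rounds outputs $\hat w$ with $\E[P(\hat w)-P^*]\le\epsilon G$ on every instance of
Assumption~\ref{ass}. The method may choose its indices and query points adaptively, and is subject
to no span or norm restriction.

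\begin{theorem}\label{thm:lower}
Let $\tau\in[n]$, $\kappa\ge1$, $\max_i\kappa_i\le\kappa\le\sum_i\kappa_i$ and
$0<\epsilon\le1/4$. Then
\[\max\Big\{\frac n{2\tau},\ \frac{K_*}{32}\log\frac1\epsilon\Big\}\ \le\ R(\epsilon)\ \le\
\Big\lceil\frac n\tau\Big\rceil+3\Big\lceil64K_*\log\frac2\epsilon\Big\rceil.\]
Thus $R(\epsilon)=\Theta\big(\frac n\tau+K_*\log\frac1\epsilon\big)$, with absolute constants.
\end{theorem}

If $n/\tau\le K/2$, then $K\le2K_*$ and the simpler Theorem~\ref{thm:main} is already optimal.
Note that the lower bound concerns the class defined by Assumption~\ref{ass}. It does not exclude
faster methods that use the rank-one structure of linear predictors, for instance by solving
linear systems.

\section{Comparison with Earlier Bounds}

\subsection{Arbitrary data}

By the Cauchy--Schwarz inequality, $K$ never exceeds the Katyusha entry of Table~\ref{tab:rates}.
Since $\sqrt\kappa\le\sum_i\sqrt{\kappa_i}$, it is at most twice the serial entry. The next result
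covers the remaining entries.

\begin{proposition}\label{prop:compare}
Consider ERM with the constants \eqref{eq:kappa}. For every sampling with $\E|\hat S|\le\tau$ and
all ESO parameters for it,
\[C\ge\max\Big\{\frac1\tau\sum_i(1+\kappa_i),\ \kappa\Big\},\qquad
K\le3\sqrt{\frac{nC}\tau}\le3C,\qquad K\le3A.\]
\end{proposition}

\begin{proof}
Taking $h$ to be a coordinate vector in \eqref{eq:ESO} gives $v_i\ge\|\bX_{:i}\|^2$. Hence
$Cp_i\ge1+\kappa_i$ and $Ap_i\ge\sqrt{1+\kappa_i}$. Summing over $i$ gives
$C\tau\ge\sum_i(1+\kappa_i)$ and $A\tau\ge\sum_i\sqrt{1+\kappa_i}$. Taking $h_i=y_i/p_i$ and using
Jensen's inequality gives $\|\bX y\|^2\le\sum_iv_iy_i^2/p_i$ for all $y$, so $\kappa\le C\le A^2$.
Together with $\sum_i\sqrt{\kappa_i}\le(n\sum_i\kappa_i)^{1/2}$, these bounds show that each of the
three terms of $K$ is at most $\min\{A,\sqrt{nC/\tau}\}$.
\end{proof}

\subsection{Artificial data with a polynomial gap}\label{sec:example}

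Let $m\ge2$ be an integer and $\tau=m^3$. Take $m^4$ mutually orthogonal {\em heavy} examples of
norm $m^2$. Add $m^6$ {\em light} examples, all equal to one unit vector orthogonal to the heavy
ones. Use the square loss and $n\lambda\gamma=1$. Then $n=m^6+m^4$, $\kappa_i\in\{m^4,1\}$ and
$\kappa=m^6$, so
\[K=4m^3+m=O(n^{1/2}).\]
The first three entries of Table~\ref{tab:rates} are at least $m^6$. For ACD and L-Katyusha we
allow any sampling, of any expected size $b$. We charge $\max\{1,N/\tau\}$ rounds for an iteration
that makes $N$ queries on average.

For ACD, let $W$ be the sum of $1/p_i$ over the light examples, so that $W\ge m^{12}/b$. Apply
\eqref{eq:ESO} and Jensen's inequality with $h_i=p_i^{-2}$ on the light examples and $h_i=0$
elsewhere. This gives $W^2\le A^2W$. The guarantee is therefore at least
$\max\{1,b/\tau\}\,m^6/\sqrt b\ge m^{9/2}$ rounds.

L-Katyusha with snapshot probability $\pi$ makes at least $b+\pi n$ queries per iteration on
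average. Its iteration bound is $1/\pi+\sqrt\kappa+\sqrt{\mathcal L_2/(\lambda\pi)}$
\cite[Theorem~3.2]{QQR}. Here $\mathcal L_2$ is a constant such that the variance of the estimate
of $\nabla F(x)-\nabla F(y)$ is always at most $2\mathcal L_2(F(x)-F(y)-\ip{\nabla F(y)}{x-y})$.
Taking $x-y$ parallel to a heavy example $i$ shows that $\mathcal L_2/\lambda\ge(1/p_i-1)m^4$. If
$b\ge m^4/2$, the guarantee is at least $b\sqrt\kappa/\tau\ge m^4/2$ rounds. Otherwise some heavy
example has $p_i\le b/m^4\le1/2$, and the guarantee is at least
\[\frac{2\sqrt{b\pi n}}\tau\sqrt{\frac{m^8}{2b\pi}}\ge m^4 .\]

\subsection{Conclusion}

Sampling in proportion to $1+2\sqrt{\kappa_i}$ within balanced buckets divides the best serial
rate by $\tau$, until the rate of accelerated gradient descent is reached. On the data above this
improves every earlier guarantee in Table~\ref{tab:rates} by a factor $\Omega(n^{1/6})$, however
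its sampling is tuned. These are comparisons between proved bounds; we report no experiments. Like
the other accelerated methods, ours needs to know $\lambda$ and upper bounds on the smoothness
constants.

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:refined}}\label{sec:upper}

Write $\psi(y):=\frac\lambda2\|y\|^2$ and
$D_i(y,x):=f_i(y)-f_i(x)-\ip{\nabla f_i(x)}{y-x}\ge0$. By \cite[Theorem~2.1.5]{Nesterov},
Assumption~\ref{ass} implies that for all $x,y$,
\begin{equation}\label{eq:breg}
\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2\lambda\kappa_iD_i(y,x),\qquad
\sum_iD_i(y,x)\le\frac{\lambda\kappa}2\|y-x\|^2.
\end{equation}

\subsection{Two lemmas}

The first lemma is the classical variance formula for stratified sampling; see also \cite{QQR}.

\begin{lemma}\label{lem:var}
Let $\hat S$ be a bucket sampling and let $I_i$ be the indicator of $i\in\hat S$. For any vectors
$y_i$,
\[\E\Big\|\sum_i\Big(\frac{I_i}{p_i}-1\Big)y_i\Big\|^2
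=\sum_i\frac{\|y_i\|^2}{p_i}-\sum_{l=1}^\tau\Big\|\sum_{i\in B_l}y_i\Big\|^2.\]
\end{lemma}

\begin{proof}
The vectors $\sum_{i\in B_l}I_iy_i/p_i$, $l\in[\tau]$, are independent. The $l$-th has mean
$\sum_{i\in B_l}y_i$ and expected squared norm $\sum_{i\in B_l}\|y_i\|^2/p_i$. Add their
variances.
\end{proof}

The second lemma treats one iteration of both methods. Let $H\subseteq[n]$ be the set of
over-corrected examples, let $\chi_i$ be the indicator of $i\in H$, and put
$\eta_i:=(1+\chi_i)/p_i-\chi_i$. The state consists of $w$, $z$ and points $u_i$ with
$\alpha_i=\nabla f_i(u_i)$; these points are used only in the analysis. Let
$x=(1-\theta)w+\theta z$, and let $\Delta_i=\nabla f_i(x)-\alpha_i$ for all $i$. One iteration
reads
\[g=\sum_i\alpha_i+\sum_iI_i\eta_i\Delta_i,\qquad z^+=(1-\theta)z-\frac\theta\lambda g,\qquad
w^+=(1-\theta)w+\theta z^+.\]
For $i\in H$ we have $u_i^+=x$ if $I_i=1$, and $u_i^+=u_i$ otherwise. Define the potential
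\[\Psi:=P(w)-P^*+\psi(z-w^*)+\sum_{i\in H}\big[D_i(w,u_i)+\theta\eta_iD_i(w^*,u_i)\big].\]
It is at least $P(w)-P^*$, and it does not involve $u_i$ for $i\notin H$.

\begin{lemma}\label{lem:step}
Suppose that $\theta(1+2\sqrt\kappa)\le1$, and that $\theta(2+4\sqrt{\kappa_i})\le p_i$ for
$i\in H$. Then $\Psi^{(0)}\le G$ and, conditionally on the current state,
\[\E[\Psi^+]\le(1-\theta)\Psi+\sum_{i\notin H}
\Big[\frac{\theta^2\|\Delta_i\|^2}{\lambda(1-\theta)p_i}-\theta D_i(w^*,x)\Big].\]
\end{lemma}

\begin{proof}
The hypotheses imply
\begin{equation}\label{eq:conseq}
\kappa\theta^2\le\frac{1-\theta}4,\qquad\text{and for $i\in H$:}\quad
\theta\eta_i\le1,\quad4\theta\sqrt{\kappa_i}\le(1-\theta)p_i.
\end{equation}
Initially $z=u_i=w^{(0)}$, so
$\Psi^{(0)}\le P(w^{(0)})-P^*+\psi(w^{(0)}-w^*)+\sum_iD_i(w^*,w^{(0)})=G$.

{\em Step 1: the majorant.} Let $V(y):=F(y)+\sum_{i\in H}D_i(y,u_i^+)$, and let
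$\ell(y):=V(x)+\ip{\nabla V(x)}{y-x}$. Both functions depend on the sample. Since $V$ differs from
$\sum_i(1+\chi_i)f_i$ by an affine function, \eqref{eq:breg} gives
\begin{equation}\label{eq:V}
V(y)-\ell(y)=\sum_i(1+\chi_i)D_i(y,x)\le\lambda\kappa\|y-x\|^2.
\end{equation}
Moreover $\nabla V(x)=\sum_i(\alpha_i+\Delta_i)+\sum_i\chi_i(1-I_i)\Delta_i$. By the choice of
$\eta_i$,
\[\xi:=g-\nabla V(x)=\sum_i(1+\chi_i)\Big(\frac{I_i}{p_i}-1\Big)\Delta_i.\]
Hence $\E[\xi]=0$, and Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:xi}
\E\|\xi\|^2\le\sum_{i\in H}\frac{4\|\Delta_i\|^2}{p_i}+\sum_{i\notin H}\frac{\|\Delta_i\|^2}{p_i}.
\end{equation}

{\em Step 2: the momentum step.} Let $\delta:=z^+-z$, so that $w^+-x=\theta\delta$. By
\eqref{eq:V}, and because $\ell$ is affine with gradient $g-\xi$,
\[V(w^+)\le(1-\theta)\ell(w)+\theta\ell(w^*)+\theta\ip{g-\xi}{z^+-w^*}
+\lambda\kappa\theta^2\|\delta\|^2.\]
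We have $\theta g=-\lambda(1-\theta)\delta-\lambda\theta z^+$. Expanding squares gives
\[\theta\ip g{z^+-w^*}=(1-\theta)\psi(z-w^*)-\psi(z^+-w^*)-(1-\theta)\psi(\delta)
+\theta\psi(w^*)-\theta\psi(z^+).\]
By convexity, $\psi(w^+)\le(1-\theta)\psi(w)+\theta\psi(z^+)$. By \eqref{eq:conseq} and Young's
inequality,
\[-\theta\ip\xi\delta+\lambda\kappa\theta^2\|\delta\|^2-(1-\theta)\psi(\delta)
\le-\theta\ip\xi\delta-\frac{\lambda(1-\theta)}4\|\delta\|^2
\le\frac{\theta^2\|\xi\|^2}{\lambda(1-\theta)}.\]
Now $\Psi^+=V(w^+)+\psi(w^+)-P^*+\psi(z^+-w^*)+\theta\sum_{i\in H}\eta_iD_i(w^*,u_i^+)$. Combining
the last four relations and using $\E\ip\xi{z-w^*}=0$, we obtain
\begin{equation}\label{eq:combined}
\E[\Psi^+]\le(1-\theta)\big[\E\ell(w)+\psi(w)-P^*+\psi(z-w^*)\big]+\theta Y
+\frac{\theta^2\,\E\|\xi\|^2}{\lambda(1-\theta)},
\end{equation}
where $Y:=\E\ell(w^*)-F(w^*)+\sum_{i\in H}\eta_i\E D_i(w^*,u_i^+)$.

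{\em Step 3: the table update.} Let $y$ not depend on the sample. For $i\in H$ we have
$\E D_i(y,u_i^+)=(1-p_i)D_i(y,u_i)+p_iD_i(y,x)$. The identity in \eqref{eq:V} then gives
\begin{equation}\label{eq:El}
\E\ell(y)=F(y)+\sum_{i\in H}\big[(1-p_i)D_i(y,u_i)-(2-p_i)D_i(y,x)\big]-\sum_{i\notin H}D_i(y,x).
\end{equation}
First take $y=w$. By \eqref{eq:breg},
$\|\Delta_i\|^2\le4\lambda\kappa_i(D_i(w,u_i)+D_i(w,x))$. Since $2-p_i\ge p_i$,
\begin{equation}\label{eq:Elw}
\E\ell(w)\le F(w)+\sum_{i\in H}D_i(w,u_i)-\sum_{i\in H}\frac{p_i\|\Delta_i\|^2}{4\lambda\kappa_i}.
\end{equation}
Next take $y=w^*$. For $i\in H$ we have $\eta_ip_i=2-p_i$, so the terms $D_i(w^*,x)$ cancel in
$Y$. The coefficient of $D_i(w^*,u_i)$ in $Y$ is $(1-p_i)(1+\eta_i)=\eta_i-1$, which is at most
$(1-\theta)\eta_i$ by \eqref{eq:conseq}. Thus
\begin{equation}\label{eq:Y}
Y\le(1-\theta)\sum_{i\in H}\eta_iD_i(w^*,u_i)-\sum_{i\notin H}D_i(w^*,x).
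\end{equation}
Substitute \eqref{eq:xi}, \eqref{eq:Elw} and \eqref{eq:Y} into \eqref{eq:combined}. For $i\in H$,
the coefficient of $\|\Delta_i\|^2$ is
\[\frac{4\theta^2}{\lambda(1-\theta)p_i}-\frac{(1-\theta)p_i}{4\lambda\kappa_i},\]
which is nonpositive by \eqref{eq:conseq}. The remaining terms are those in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Lemma~\ref{lem:step} with $H=[n]$ gives
$\E[P(w^{(t)})-P^*]\le\E[\Psi^{(t)}]\le(1-\theta)^tG$. \qed

\subsection{Proof of Theorem~\ref{thm:refined}}

Since $s_i\le1+\sqrt\kappa\le2\sqrt\kappa$, inequality \eqref{eq:balance} gives
\begin{equation}\label{eq:Ti}
1\le\frac1{p_i}\le\frac{2K_*}{s_i}\le T_i\le\frac{4K_*}{s_i}.
\end{equation}
If $N_t$ epochs end at iteration $t$, that iteration takes
$1+\lceil N_t/\tau\rceil\le2+N_t/\tau$ rounds. As
$\sum_{t\le T}N_t\le\sum_iT/T_i\le\tau T/2$, the bound on the number of rounds follows.

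Let $H=\{i:\kappa_i\ge1\}$. For $i\in H$ we have
$\theta(2+4\sqrt{\kappa_i})\le6\theta s_i\le p_i$, and also
$\theta(1+2\sqrt\kappa)\le3\theta K_*\le1$. So Lemma~\ref{lem:step} applies.

For $i\notin H$ put $\beta_i:=8\theta^2\kappa_iT_i$, and let $\rho:=1/(1-\theta)\le e^{2\theta}$.
Write $a=\kappa_i^{-1/2}>1$. By \eqref{eq:Ti}, $\theta T_i\le\frac1{16}\log(1+a)$. Using
$\log(1+a)\le a\log2$ and $(1+a)^{1/4}\le2^{1/4}a$, we get
\begin{equation}\label{eq:beta}
\frac{2\beta_i\rho^{2T_i}}\theta\le\frac{(1+a)^{1/4}\log(1+a)}{a^2}\le2^{1/4}\log2<1.
\end{equation}
Let $r_i(y):=\|\nabla f_i(y)-\nabla f_i(w^*)\|^2/(2\lambda\kappa_i)$. By \eqref{eq:breg}, this is
at most both $D_i(w^*,y)$ and $D_i(y,w^*)$. Also
$\|\Delta_i\|^2\le4\lambda\kappa_i(r_i(x)+r_i(u_i))$. By \eqref{eq:Ti} and \eqref{eq:beta}, the
$i$-th bracket in Lemma~\ref{lem:step} is therefore at most
\[\beta_i\big(r_i(x)+r_i(u_i)\big)-\theta r_i(x)\le\beta_ir_i(u_i)-\frac\theta2r_i(x).\]
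Let $u_i^{(t)}$ be the point in use during iteration $t$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\rho^T\E[\Psi^{(T)}]\le G+\sum_{i\notin H}\sum_{t=1}^T\rho^t\,
\E\Big[\beta_ir_i(u_i^{(t)})-\frac\theta2r_i(x^{(t)})\Big].
\end{equation}

Fix $i\notin H$. Let $J'$ be an epoch other than the first, truncated at $T$, and let $J$ be the
epoch before it. For $t\in J'$ we have
$\E r_i(u_i^{(t)})=T_i^{-1}\sum_{t'\in J}\E r_i(x^{(t')})$, and $t-t'\le2T_i$ for all $t'\in J$.
By \eqref{eq:beta},
\[\sum_{t\in J'}\rho^t\beta_i\,\E r_i(u_i^{(t)})
\le\frac\theta2\sum_{t'\in J}\rho^{t'}\E r_i(x^{(t')}).\]
So in \eqref{eq:unroll} the positive terms of $J'$ are cancelled by the negative terms of $J$. The
positive terms of the first epoch sum to at most
\[T_i\beta_i\rho^{T_i}r_i(w^{(0)})\le\tfrac12\theta T_ie^{-\theta T_i}r_i(w^{(0)})
\le D_i(w^{(0)},w^*).\]
Finally, $\sum_iD_i(w^{(0)},w^*)\le P(w^{(0)})-P^*\le G$. Hence
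$\E[\Psi^{(T)}]\le2(1-\theta)^TG$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:refined}. For the lower bound we use Nesterov's chain
quadratic \cite{Nesterov}, placed in orthogonal blocks as in \cite{AB,RPDG}. Following Woodworth
and Srebro \cite{WS}, we rotate the chain at random and flatten each link near zero. We let the
width of the flat region grow with $\|w\|$, so that queries of any norm are covered.

\subsection{A hard function}

Fix $a,\omega,\zeta>0$ and an integer $N\ge1$. Let $\mu:=\lambda a/8$, and let $q\in(0,1)$ solve
$\mu(1-q)^2=\lambda q$. Given orthonormal $e_1,\dots,e_N\in\R^M$ with $M>N$, put
$\nu_j:=e_j-e_{j+1}$ for $j<N$ and $\nu_N:=\sqrt{1-q}\,e_N$. For $b,c>0$ define
\[h(w):=\frac\mu2\sum_{j=1}^N\big(|\ip{\nu_j}w|-c\|w\|\big)_+^2+\mu Nc\|w\|^2-b\ip{e_1}w,
\qquad Q:=h+\psi.\]
We call the $j$-th summand {\em link $j$}. A point $w$ is {\em $k$-blind} if
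$|\ip{e_j}w|\le c\|w\|/2$ for all $j>k$. At such a point all links $j>k$ vanish, together with
their gradients.

\begin{lemma}\label{lem:hard}
There are $b,c>0$, independent of $M$ and of the vectors $e_j$, such that:
\begin{itemize}
\item[(a)] $h$ is convex and $\lambda a$-smooth;
\item[(b)] the minimizer $\bar w$ of $Q$ satisfies
$\ip{\nabla Q(0)}{-\bar w}\le2(\omega+\zeta)$;
\item[(c)] if $0\le k<N$ and $w$ is $k$-blind, then
$Q(w)-\min Q\ge\omega e^{-8k/s(a)}-2\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\frac12(|\ip{\nu_j}w|-c\|w\|)_+^2$ has a Lipschitz gradient. With
$\tilde w=w/\|w\|$, its Hessian is almost everywhere either zero or
\[(\pm\nu_j-c\tilde w)(\pm\nu_j-c\tilde w)^\top
-c\big(|\ip{\nu_j}{\tilde w}|-c\big)_+(I-\tilde w\tilde w^\top).\]
The subtracted matrix lies between $0$ and $2cI$, and $\sum_j\nu_j\nu_j^\top\preceq4I$. So
$0\preceq\nabla^2h\preceq\mu((2+c\sqrt N)^2+2Nc)I$ almost everywhere. For small $c$ the upper
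bound is at most $8\mu I=\lambda aI$. Since $\nabla h$ is Lipschitz, (a) follows.

For the other claims, let $Q_0$ be the quadratic obtained by setting $c=0$. Choose $r>0$ with
$r^2\mu q(1-q)=2\omega$, and set $b:=rq(\lambda+\mu(1-q))$. By the equation for $q$, the gradient
of $Q_0$ vanishes at $y:=r\sum_jq^je_j$. Hence
\[Q_0(w)-\min Q_0=\frac\lambda2\|w-y\|^2+\frac\mu2\sum_j\ip{\nu_j}{w-y}^2.\]
If $\ip{e_j}w=0$ for all $j>k$, this is at least
\[\frac12\sum_{j>k}\big(\lambda r^2q^{2j}+\mu\ip{\nu_j}y^2\big)
=\frac{r^2\mu(1-q)}2\Big(\sum_{j=k+1}^{N-1}(1-q^2)q^{2j-1}+q^{2N-1}\Big)=\omega q^{2k}.\]
Equality holds for $k=0$ and $w=0$, so $\min Q_0=-\omega$. Furthermore
$q^{-1/2}=\sqrt{2/a}+\sqrt{1+2/a}\le(1+a^{-1/2})^2$, and hence $q^{2k}\ge e^{-8k/s(a)}$.

(b) We have $|Q(w)-Q_0(w)|\le3\mu Nc\|w\|^2$. Both functions vanish at the origin and are positive
outside the ball $\mathcal B$ of radius $2b/\lambda$ around it. So $|\min Q+\omega|\le\zeta$ for
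small $c$. The function $Q(w)+b\ip{e_1}w$ is positively homogeneous of degree two. Minimizing
along the ray through $\bar w$ therefore gives
$-2\min Q=b\ip{e_1}{\bar w}=\ip{\nabla Q(0)}{-\bar w}$.

(c) It suffices to show that $Q(w)\ge-\omega+\omega q^{2k}-\zeta$. This is clear outside
$\mathcal B$. If $w\in\mathcal B$, deleting its components along $e_{k+1},\dots,e_N$ keeps it in
$\mathcal B$ and moves it by at most $c\sqrt Nb/\lambda$. On $\mathcal B$, the function $Q_0$ is
Lipschitz with constant $2b(\lambda+4\mu)/\lambda+b$. The claim follows for small $c$.
\end{proof}

\subsection{The lower bound}

Suppose that $T$ rounds suffice in every dimension. Put $N=\tau T+1$ and fix $\zeta>0$.

{\em Orthogonal examples.} Choose $\omega_i>0$ with $\sum_i\omega_i=1$. Let $h_i$ be the function
of Lemma~\ref{lem:hard} with $a=\kappa_i$ and $\omega=\omega_i$, built on a uniformly random
orthonormal system, independently for each $i$. For $w=(w_1,\dots,w_n)\in(\R^M)^n$ set
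$f_i(w)=h_i(w_i)$. Then $F$ is $\lambda\max_i\kappa_i$-smooth, so Assumption~\ref{ass} holds. Also
$G\le2(1+n\zeta)$.

Fix the random seed of the method, and order the queries within each round. Consider a simulated
run in which the $k$-th query to example $i$ is answered with the links $j\ge k$ of $h_i$ removed.
This answer depends only on the vectors $e_1,\dots,e_k$ of block $i$. We may therefore draw $e_k$
only after that query has been chosen.

Given everything drawn before that moment, each $e_j$ with $j\ge k$ is uniform on the unit sphere
of a subspace of dimension at least $M-N$. By Markov's inequality and a union bound, the $i$-th
block of the query fails to be $(k-1)$-blind with probability at most $4N/(c^2(M-N))$. The same
bound applies to the event that the $i$-th block of the output is not $k_i$-blind, where $k_i$ is
the total number of queries to example $i$.

There are at most $\tau T+n$ such events, so with probability tending to one as $M\to\infty$ none
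of them occurs. In that case every simulated answer is the true answer, and the simulated run is
the true run. Lemma~\ref{lem:hard}(c) then gives
\[P(\hat w)-P^*\ge\sum_i\omega_ie^{-8k_i/s_i}-2n\zeta,\qquad\sum_ik_i\le\tau T.\]
In all other cases $P(\hat w)-P^*\ge0$. Average the guarantee of the method over the random
instance, let $M\to\infty$, and then let $\zeta\to0$. We obtain
\[2\epsilon\ge\min\Big\{\sum_i\omega_ie^{-8k_i/s_i}\ :\ k_i\in\mathbb Z_{\ge0},\
\sum_ik_i\le\tau T\Big\}.\]
First take $\omega_i=1/n$. At least $n-\tau T$ of the $k_i$ are zero, so
$2\epsilon\ge1-\tau T/n$, and hence $T\ge n/(2\tau)$. Next take $\omega_i=s_i/\sum_ks_k$. Jensen's
inequality gives $2\epsilon\ge\exp(-8\tau T/\sum_is_i)$, that is,
\begin{equation}\label{eq:work}
T\ge\frac1{8\tau}\Big(\sum_is_i\Big)\log\frac1{2\epsilon}.
\end{equation}

{\em Parallel examples.} Now take a single random function $h$ with $a=\kappa$ and $\omega=1$, and
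set $f_i=(\kappa_i/\sum_k\kappa_k)h$. Assumption~\ref{ass} holds because
$\kappa\le\sum_k\kappa_k$. In the simulated run, answer all queries of round $k$ with the links
$j\ge k$ removed. These queries depend only on $e_1,\dots,e_{k-1}$. As before, with probability
tending to one they are all $(k-1)$-blind, the simulated run is the true run, and the output is
$T$-blind. Hence $2\epsilon\ge e^{-8T/s(\kappa)}$. Since $s(\kappa)\ge\sqrt\kappa$,
\begin{equation}\label{eq:depth}
T\ge\frac{\sqrt\kappa}8\log\frac1{2\epsilon}.
\end{equation}

For $\epsilon\le1/4$ we have $\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon$. Averaging
\eqref{eq:work} and \eqref{eq:depth} therefore gives
$T\ge\frac{K_*}{32}\log\frac1\epsilon$. \qed

\begin{thebibliography}{99}\small

\bibitem{AB} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums.
{\em ICML}, 2015.

\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient
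methods. arXiv:1603.05953.

\bibitem{NUACDM} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik and Y.~Yuan. Even faster accelerated
coordinate descent using non-uniform sampling. {\em ICML}, 2016.

\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and
conic optimization. {\em SIAM J. Optim.}, 16, 2006.

\bibitem{dfSDCA} D.~Csiba and P.~Richt\'arik. Primal method for ERM with flexible mini-batching
schemes and non-convex losses. arXiv:1506.02227.

\bibitem{CR} D.~Csiba and P.~Richt\'arik. Importance sampling for minibatches. {\em JMLR}, 19(27),
2018. Theorem numbers refer to arXiv:1602.02283.

\bibitem{SAGA} A.~Defazio, F.~Bach and S.~Lacoste-Julien. SAGA: a fast incremental gradient method
with support for non-strongly convex composite objectives. {\em NIPS}, 2014.

\bibitem{DES} D.~Driggs, M.~J.~Ehrhardt and C.-B.~Sch\"onlieb. Accelerating variance-reduced
stochastic gradient methods. arXiv:1910.09494.

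\bibitem{Graham} R.~L.~Graham. Bounds for certain multiprocessing anomalies.
{\em Bell System Tech. J.}, 45, 1966.

\bibitem{Hannah} R.~Hannah, Y.~Liu, D.~O'Connor and W.~Yin. Breaking the span assumption yields
fast finite-sum minimization. {\em NeurIPS}, 2018.

\bibitem{HR} F.~Hanzely and P.~Richt\'arik. Accelerated coordinate descent with arbitrary sampling
and best rates for minibatches. arXiv:1809.09354.

\bibitem{JST} Y.~Jin, A.~Sidford and K.~Tian. Sharper rates for separable minimax and finite sum
optimization via primal-dual extragradient methods. arXiv:2202.04640.

\bibitem{SVRG} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive
variance reduction. {\em NIPS}, 2013.

\bibitem{RPDG} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method.
{\em Math. Program.}, 171, 2018.

\bibitem{RGEM} G.~Lan and Y.~Zhou. Random gradient extrapolation for distributed and stochastic
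optimization. {\em SIAM J. Optim.}, 28, 2018.

\bibitem{MG} M.~Morin and P.~Giselsson. Cocoercivity, smoothness and bias in variance-reduced
stochastic gradient methods. {\em Numer. Algorithms}, 2022.

\bibitem{Nesterov} Yu.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{QQR} X.~Qian, Z.~Qu and P.~Richt\'arik. L-SVRG and L-Katyusha with arbitrary sampling.
arXiv:1906.01481.

\bibitem{WZ} N.~Wang and S.~Zhang. A gradient complexity analysis for minimizing the sum of
strongly convex functions with varying condition numbers. arXiv:2208.06524.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. {\em NIPS}, 2016.

\bibitem{SSNM} K.~Zhou. Direct acceleration of SAGA using sampled negative momentum.
arXiv:1806.11048.

\end{thebibliography}
\end{document}
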